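# A short proof of bootstrap validity for change point detection

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A change point test decides whether independent observations $Y_1,\dots,Y_n$ keep one parameter value throughout, and for this it needs a critical value. Buzun and Avanesov (2017), cited below as [BA], slide a window along the data, compare its two halves by a likelihood ratio test (LRT), and convolve the result with a *pattern* $P_\tau$. Their main result, Theorem 1, bounds the error made when the maximum of this convolution is calibrated by the weighted bootstrap. In the absence of a change, the statistic and its bootstrap version are close to $\sqrt p$ times

$$H(x)=p^{-1/2}\max_\tau\sum_tP_\tau(t)\,|x(t)|,\qquad x(t)\in\mathbb R^p,\tag{Qf}$$

evaluated at moving sums of scores.

The proof in [BA], the only one I know, adapts Chernozhukov, Chetverikov and Kato (2013, 2015). It combines Lindeberg replacement, a recursive inequality for the approximation error, a separate Gaussian comparison and matrix Bernstein inequalities with the likelihood expansions of Spokoiny (2012). The works of Gao and Zhang (2026), Chernozhukov et al. (2026) and He and Cheng (2026) obtain sharper Gaussian approximations by much longer arguments. They treat rectangles, whereas the sublevel sets of $H$ need not be convex.

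The proof given here rests on three observations.

1. Both LRT statistics are approximately distances from a point to an affine subspace, so one computation expands them both.
2. With a logistic cutoff, every interpolation error is bounded by a multiple of the derivative in the threshold. Moving the threshold makes the interpolation monotone. This gives Gaussian approximation and Gaussian comparison at once, with no recursion.
3. Rescaling the Gaussian path near the maximising $\tau$ increases $H$. One integration by parts then gives anti-concentration, including for patterns that change sign. The argument in [BA] treats $H$ as a maximum of linear forms, which does not cover that case.

Several ingredients are borrowed. The smooth maximum and the Slepian–Stein interpolation are used as in Chernozhukov et al. (2013), and the grouping of the scores comes from [BA]. Logistic smoothing appears in the three papers of 2026 just cited. A threshold that moves along the interpolation is used for ordinary maxima in [OW, Appendix B]; see also He and Cheng (2026, Lemma 4.2). Bounding a density through a Gaussian divergence is standard in Malliavin calculus (Nualart, 2006), and [IG] applies it to convex functionals. Belloni, Fang and Shen (2024) treat another non-convex functional, the difference of two maxima. Section 4.2 uses the averaging argument behind Morrey's inequality.

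Section 2 recalls the procedure and Section 3 states the theorem. All proofs are in the Appendix. The main inequality needs only Sections 4.1, 4.3 and 4.4; the other subsections estimate the quantities that appear in it.

## 2 Procedure

Write $|\cdot|$ for the Euclidean norm. For a vector, matrix or tensor, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries.

Let $n\ge4$, and let $l_i(\theta)$, $\theta\in\mathbb R^p$, be the log-likelihood of $Y_i$, assumed to be $C^2$. A window position $t\in\{h+1,\dots,n-h+1\}$ has the half-windows $I_l=[t-h,t-1]$ and $I_r=[t,t+h-1]$. Put $L_I=\sum_{i\in I}l_i$, abbreviated to $L_l$ and $L_r$. Let $\hat\theta_l,\hat\theta_r,\hat\theta$ maximise $L_l$, $L_r$, $L_l+L_r$ respectively. The LRT statistic is

$$T_h(t)=L_l(\hat\theta_l)+L_r(\hat\theta_r)-L_l(\hat\theta)-L_r(\hat\theta).\tag{T}$$

The *weighted bootstrap* uses $L_I^\flat=\sum_{i\in I}(1+\varepsilon_i)l_i$, where the $\varepsilon_i$ are independent standard normal variables, independent of the data. Its statistic is

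$$T^\flat_h(t)=\max L^\flat_l+\max L^\flat_r-\max_\theta\{L^\flat_l(\theta)+L^\flat_r(\theta+\hat\theta_r-\hat\theta_l)\}.\tag{Tb}$$

The symbols $\mathbb P^\flat$ and $\operatorname{Var}^\flat$ refer to conditioning on the data.

The patterns are deterministic, are indexed by a subset of $\{1,\dots,n\}$, and satisfy $\sum_t|P_\tau(t)|=1$. The two statistics to be compared are

$$S=\max_\tau\sum_tP_\tau(t)\sqrt{2T_h(t)},\qquad S^\flat=\max_\tau\sum_tP_\tau(t)\sqrt{2T^\flat_h(t)}.\tag{TP}$$

## 3 Main results

As in [BA, Section 5.10], all half-windows share a target parameter $\theta^*$, so that $\mathbb E\nabla L_I(\theta^*)=0$, and an information matrix $D^2$. Individual scores may have non-zero means. Define

$$\xi_i=(\sqrt2D)^{-1}\nabla l_i(\theta^*),\qquad \xi=(\xi_1,\dots,\xi_n),\qquad \xi_{lr}(t)=\sum_{i\in I_l}\xi_i-\sum_{i\in I_r}\xi_i .$$

Let $\xi^\flat_{lr}$ be the same moving sum of the vectors $\varepsilon_i\xi_i$. Put

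$$\mu_Z^3=2h\,\mathbb E\|\xi\|_\infty^3\in(0,\infty),\qquad \Delta_\Sigma=\|\operatorname{Var}\xi_{lr}-\operatorname{Var}^\flat\xi^\flat_{lr}\|_\infty,\qquad \|b\|^2=\max_t\sum_{i\in I_l\cup I_r}\|\mathbb E\xi_i\|^2_\infty .$$

Let $G\sim\mathcal N(0,\operatorname{Var}\xi_{lr})$. The *anti-concentration constant* $C_A$ is the smallest number such that

$$\mathbb P\big(H(G)\in[z,z+s]\big)\le C_As\qquad\text{for all }z\in\mathbb R,\ s\ge\mu_Z.\tag{AC}$$

In [BA] this is required for all $s>0$, which can only enlarge the constant.

The likelihood condition concerns the region $\Theta=\{\theta:|D(\theta-\theta^*)|<\mathtt r\}$:

$$\big|D^{-1}\{\nabla L_I(\theta)-\nabla L_I(\theta^*)\}+D(\theta-\theta^*)\big|\le\diamondsuit\quad\text{for all }\theta\in\Theta\text{ and all half-windows }I.\tag{A}$$

Let $\Omega$ be the event that (A) holds and all the maximisers in (T) lie in $\Theta$. Let $\Omega^\flat$ be the event that (A) holds for $L^\flat$ with a constant $\diamondsuit^\flat$, and that the maxima in (Tb) are attained with all arguments in $\Theta$.

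**Theorem 1.**

**(i)** *For arbitrary patterns, on $\Omega$ and for every $z$,*

$$|\mathbb P(S>z)-\mathbb P^\flat(S^\flat>z)|\le\Delta_{TV}+\mathbb P(\text{not }\Omega)+\mathbb P^\flat(\text{not }\Omega^\flat),$$

$$\Delta_{TV}=5C_\mu^{1/3}C_A\,\mu_Z+4C_\Sigma^{1/2}C_A\,\Delta_\Sigma^{1/2}+7C_A(\diamondsuit+\diamondsuit^\flat).$$

*Here $C_\mu=C\log^2n$ and $C_\Sigma=C\log n$, with $C$ an absolute constant.*

**(ii)** *Let $0<\kappa\le1$. Suppose that, for all intervals $I$ of at least $\sqrt h$ observations and all $\tau$,*

$$\begin{gathered}\kappa I_p\preceq\frac h{|I|}\sum_{i\in I}\operatorname{Var}\xi_i\preceq\kappa^{-1}I_p,\\ |P_\tau(t)|\le\frac{\mathbf 1\{|t-\tau|\le h/\kappa\}}{\kappa h},\qquad P_\tau(t)\ge\frac\kappa h\ \text{ for }|t-\tau|\le\kappa h,\end{gathered}\tag{Reg}$$

*where every integer $t$ with $|t-\tau|\le\kappa h$ is a window position. Then $C_A\le C_\kappa\,p\log n$.*

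**(iii)** *Suppose that $\log(np)\le2h$, and that every coordinate $\zeta$ of $\xi-\mathbb E\xi$ satisfies $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Then, with probability at least $1-1/n$,*

$$\Delta_\Sigma\le\sqrt{\log(np)}\,\big(20\sqrt{2h}\,\sigma^2+6\sigma\|b\|\big)+\|b\|^2 .$$

*In particular, if $\sigma^2=\|\operatorname{Var}\xi\|_\infty\ge1/(2h)$, then*

$$\Delta_\Sigma\le10\sqrt{\log(np)}\sqrt{2h}\,\|\operatorname{Var}\xi\|_\infty(3+\|b\|)+\|b\|^2 .$$

**(iv)** *Suppose that, for all $\theta\in\Theta$, unit vectors $e,e'$ and half-windows $I$, the variables $a_i=e^\top D^{-1}\nabla^2l_i(\theta)D^{-1}e'$ satisfy*

$$\log\mathbb E\exp\frac{\lambda(a_i-\mathbb Ea_i)}\omega\le\frac{\lambda^2\nu_i^2}2\ \ (|\lambda|<g),\qquad\sum_{i\in I}\nu_i^2\le\nu_0^2,\qquad\sum_{i\in I}(\mathbb Ea_i)^2\le V^2.\tag{ED}$$

*Let $\mathtt x\ge1$ and $\nu=\nu_0+\sqrt{2\mathtt x}\max_i\nu_i$. Outside an event of joint probability at most $4ne^{-\mathtt x}$, condition (A) for $L$ implies (A) for $L^\flat$ with*

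$$\diamondsuit^\flat=\diamondsuit+C\mathtt r\Big\{(\omega\nu+V)\sqrt{p+\mathtt x}+\frac\omega g(p+\mathtt x)\sqrt{\mathtt x+\log h}\Big\}.$$

**Remark.**

1. Part (i) is the inequality of [BA, Theorem 1]. The two exceptional probabilities are those of the hypotheses, and they are left implicit there. If the hypotheses fail with joint probability $O(e^{-\mathtt x})$ per window, take $\mathtt x=3\log n$. By Markov's inequality both terms are then $O(1/n)$, outside a set of data of probability $O(1/n)$.

2. Part (ii) improves the order $p^{3/2}\log n$ stated in [BA]. The pattern condition holds for any bounded, compactly supported profile that is positive and continuous at its centre, rescaled by $h$ and placed inside the range of window positions. This includes the zero-mean triangle of [BA].

   Some such condition is necessary. Take $p=1$, $n=6h$, symmetric scores $\xi_i=\pm(2h)^{-1/2}$, and $P_\tau=\frac12(\mathbf 1_{\{\tau\}}-\mathbf 1_{\{\tau+1\}})$. Then $\sqrt{2h}\,H(\xi_{lr})\in\{0,\pm1,\pm2\}$, while $H(\xi^\flat_{lr})$ has no atoms. Their Kolmogorov distance is at least $1/10$, although $\Delta_\Sigma=0$ and $\mu_Z=(2h)^{-1/6}$.

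3. Part (iii) makes explicit the sub-Gaussian tails, the large window and the normalisation behind the covariance bound of [BA]. The inequality $\|\operatorname{Var}\xi\|_\infty\ge1/(2h)$ is automatic in a correctly specified model, where $\operatorname{Var}\xi_{lr}(t)=I_p$.

4. Condition (ED) follows from conditions (ED2i) and (dDi) of [BA], with $V^2=\sum_iC_i^2$. The term $V\sqrt{p+\mathtt x}$ replaces their $V\sqrt{\log p+\mathtt x}$, which is derived at a single $\theta$ rather than uniformly. Their stated order is retained. Indeed, if $\omega,V,1/g\asymp h^{-1/2}$, $\nu\asymp1$, $\mathtt r^2\asymp p+\mathtt x$ and $h\gtrsim(p+\mathtt x)(\mathtt x+\log h)$, then $\diamondsuit^\flat-\diamondsuit\lesssim(p+\mathtt x)/\sqrt h$. Part (i) accepts any other valid value of $\diamondsuit^\flat$ as well.

## 4 Appendix

The positive constants $c,C$ may change from line to line. They are absolute, except in Section 4.5, where they depend on $\kappa$. Besides Gaussian integration by parts, we use three textbook facts (Boucheron et al., 2013, Chapters 2, 3 and 5). Here $\gamma$ is a standard Gaussian vector.

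- If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(\gamma)\le1$ and $\mathbb P(f(\gamma)>\mathbb Ef(\gamma)+\sqrt{2y})\le e^{-y}$.
- For a square matrix $K$ and $q\ge1$, the $L^q$ norm of $\gamma^\top K\gamma-\operatorname{tr}K$ is at most $C(\sqrt q\,\|K\|_{\rm F}+q\|K\|_{\rm op})$.
- (Bernstein) If independent $W_i$ satisfy $\sum_i\mathbb E|W_i|^q\le q!\,va^{q-2}/2$ for all integers $q\ge2$, then $|\sum_i(W_i-\mathbb EW_i)|\le\sqrt{2vy}+ay$ with probability at least $1-2e^{-y}$.

### 4.1 LRT expansion

**Lemma 1.** *For every $t$, on $\Omega$ and on $\Omega\cap\Omega^\flat$ respectively,*

$$\Big|\sqrt{2T_h(t)}-|\xi_{lr}(t)|\Big|\le3\sqrt2\,\diamondsuit,\qquad\Big|\sqrt{2T^\flat_h(t)}-|\xi^\flat_{lr}(t)|\Big|\le3\sqrt2\,\diamondsuit^\flat+\sqrt2\,\diamondsuit .$$

*Proof.* Let a function $f$ on an open convex set satisfy $|\nabla f(u)-(s-u)|\le\delta$. Suppose that $\hat u$ maximises $f$ and that $\tilde u$ maximises its restriction to an affine subspace $\mathcal A$. Put $T=f(\hat u)-f(\tilde u)$, $x=|\tilde u-s|$ and $y=|\hat u-s|$.

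The first-order conditions give $y\le\delta$ and $0\le x-\operatorname{dist}(s,\mathcal A)\le\delta$. Since $f(u)+|u-s|^2/2$ is $\delta$-Lipschitz, we have $|2T-x^2+y^2|\le2\delta(x+y)$. Hence

$$(x+y)(x-y-2\delta)\le2T\le(x+\delta)^2 .$$

So $x-3\delta\le\sqrt{2T}\le x+\delta$, and therefore $|\sqrt{2T}-\operatorname{dist}(s,\mathcal A)|\le3\delta$.

Apply this to $L_l(\theta_l)+L_r(\theta_r)$ in the coordinates $u_k=D(\theta_k-\theta^*)$, $k\in\{l,r\}$. Here $s_k=D^{-1}\nabla L_k(\theta^*)$ and $\delta=\sqrt2\diamondsuit$. The distance from $s$ to $\{u_l-u_r=a\}$ is $|s_l-s_r-a|/\sqrt2$, which equals $|\xi_{lr}(t)|$ for $a=0$.

For $L^\flat$ we have $\delta=\sqrt2\diamondsuit^\flat$, and $s_l-s_r$ is replaced by $s_l-s_r+\sqrt2\,\xi^\flat_{lr}(t)$. The constraint has $a=D(\hat\theta_l-\hat\theta_r)$, which by (A) is within $2\diamondsuit$ of $s_l-s_r$. ∎

### 4.2 Bootstrap likelihood expansion

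*Proof of Theorem 1(iv).* Fix a half-window $I$. On the ball $B=\{|u|<\mathtt r\}$ put

$$U(u)=\sum_{i\in I}\varepsilon_iD^{-1}\nabla l_i(\theta^*+D^{-1}u).$$

The vectors in (A) for $L^\flat$ and for $L$ differ by $U(u)-U(0)$.

For $\lambda>0$, let $M$ be the average of $\exp(\lambda\|\nabla U\|_{\rm op})$ over $B$. Fix $u\in B$ and $0<s\le1$, and let $y$ be uniform on $B$. Then $u+s(y-u)$ is uniform on a subset of $B$ of relative volume $s^p$. Jensen's inequality gives

$$\lambda\,\mathbb E_y\|\nabla U(u+s(y-u))\|_{\rm op}\le\log(s^{-p}M).$$

Integrating over $s$ yields $|U(u)-\mathbb E_yU(y)|\le2\mathtt r(p+\log M)/\lambda$. Consequently

$$\sup_{u\in B}|U(u)-U(0)|\le4\mathtt r(p+\log M)/\lambda .$$

It remains to bound $M$. Put $m=\sqrt{2(\mathtt x+\log h)}$ and $v=\omega\nu+V$. The event $E=\{\max_I|\varepsilon_i|\le m,\ \sum_I\nu_i^2\varepsilon_i^2\le\nu^2\}$ has probability at least $1-3e^{-\mathtt x}$. Let $\lambda\le g/(4\omega m)$. Integrating first over the data and then over the weights, we obtain from (ED)

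$$\mathbb E\big[\mathbf 1_E\exp(2\lambda\,e^\top\nabla U(u)e')\big]\le\exp(2\lambda^2v^2).$$

The operator norm is at most twice the maximum of the bilinear form over a $1/4$-net of the sphere, and there is such a net with at most $9^p$ points. Thus $\mathbb E[\mathbf 1_EM]\le81^p\exp(2\lambda^2v^2)$. By Markov's inequality, $\log M\le5p+\mathtt x+2\lambda^2v^2$ with probability at least $1-4e^{-\mathtt x}$.

Choose $\lambda=\min\{\sqrt{p+\mathtt x}/v,\ g/(4\omega m)\}$ and take a union bound over the at most $n$ half-windows. ∎

### 4.3 Gaussian approximation and comparison

Fix $\eta>0$, and put $\ell=1+\log n$ and $\beta=\ell/\eta$. Smooth the norm and the maximum by

$$\rho(y)=\sqrt{|y|^2/p+\beta^{-2}},\qquad F(x)=\beta^{-1}\log\sum_\tau\exp\Big(\beta\sum_tP_\tau(t)\rho(x(t))\Big).$$

Then $|F-H|\le\eta$.

The identity $\rho\nabla\rho=y/p$ and its first two derivatives bound $\|\nabla^m\rho\|_1$ by $1,\ 2\beta,\ 6\beta^2$ for $m=1,2,3$. The $m$-th derivative of the smooth maximum is $\beta^{m-1}$ times the $m$-th cumulant of a random standard basis vector, so it obeys the same bounds. Since $\sum_t|P_\tau(t)|=1$, the chain rule gives $\|\nabla F\|_1\le1$ and $\|\nabla^mF\|_1\le C\beta^{m-1}$.

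The logistic function $\varphi(y)=1/(1+e^{-y})$ satisfies $|\varphi''|,|\varphi'''|\le\varphi'$. Put

$$f(x)=\varphi\Big(\frac{F(x)-z}\eta\Big),\qquad w(x)=-\partial_zf(x)>0 .$$

Because $1/\eta\le\beta$, the chain rule now gives

$$\|\nabla^mf(x)\|_1\le C\beta^{m-1}w(x)\quad(m=2,3),\qquad w(x+y)\le e^{\|y\|_\infty/\eta}\,w(x).\tag{Der}$$

For a random vector $W$, write $\Psi_W(z)=\mathbb Ef(W)$. This equals $\mathbb P(F(W)+\eta\Lambda>z)$, where $\Lambda$ is an independent logistic variable.

**Lemma 2.** *Let $X=\sum_jX_j$, where the $X_j$ are independent and centred, with $\|X_j\|_\infty\le2\eta$. Let $\Gamma$ be any centred Gaussian vector. Then, for all $z$,*

$$\Psi_\Gamma(z+\delta)\le\Psi_X(z)\le\Psi_\Gamma(z-\delta),\qquad\delta=C\beta\|\operatorname{Var}X-\operatorname{Var}\Gamma\|_\infty+C\beta^2\sum_j\mathbb E\|X_j\|^3_\infty .$$

*Proof.* Take $\Gamma$ independent of the $X_j$. For $0\le a\le\pi/2$ put $Z=X\cos a+\Gamma\sin a$ and $u(a,z)=\mathbb Ef(Z)$. By Gaussian integration by parts,

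$$\partial_au=\sin a\cos a\,\langle\operatorname{Var}\Gamma,\mathbb E\nabla^2f(Z)\rangle-\sin a\sum_j\mathbb E\langle X_j,\nabla f(Z)\rangle .$$

Expand $\nabla f$ about $Z_j=Z-X_j\cos a$, which is independent of $X_j$. Then replace $\mathbb E\nabla^2f(Z_j)$ by $\mathbb E\nabla^2f(Z)$. On the segment from $Z_j$ to $Z$ the function $w$ varies by a factor of at most $e^2$. Also $\|\operatorname{Var}X_j\|_\infty\mathbb E\|X_j\|_\infty\le\mathbb E\|X_j\|_\infty^3$. By (Der), each of the two operations therefore costs at most $C\beta^2\,\mathbb E\|X_j\|^3_\infty\,\mathbb Ew(Z_j)$. Since $w(Z_j)\le e^2w(Z)$,

$$\big|\mathbb E\langle X_j,\nabla f(Z)\rangle-\cos a\,\langle\operatorname{Var}X_j,\mathbb E\nabla^2f(Z)\rangle\big|\le C\beta^2\,\mathbb E\|X_j\|_\infty^3\,\mathbb Ew(Z).$$

Sum over $j$ and use (Der) with $m=2$ for the difference of the covariances. As $\mathbb Ew(Z)=-\partial_zu$, the result is

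$$|\partial_au|\le-\frac{2\delta}\pi\,\partial_zu .$$

Hence $u(a,z+2\delta a/\pi)$ is non-increasing in $a$, and $u(a,z-2\delta a/\pi)$ is non-decreasing. Compare the values at $a=0$ and $a=\pi/2$. ∎

### 4.4 LRT bootstrap precision

*Proof of Theorem 1(i).* Fix the data in $\Omega$. Then $\Delta_\Sigma$ is a number and $\xi^\flat_{lr}$ is a centred Gaussian vector. Let $X$ be a copy of $\xi_{lr}$ built from fresh data, and choose

$$\eta=2\ell^{2/3}\mu_Z+(\ell\Delta_\Sigma)^{1/2}.$$

*Grouping and truncation.* Each window contains exactly one index from each residue class modulo $2h$. Since $\mathbb EX=0$, we can write $X=\sum_{j=1}^{2h}X_j$, where $X_j$ collects the centred scores of class $j$. These vectors are independent, and $\|X_j\|_\infty\le\|\xi-\mathbb E\xi\|_\infty$ for the fresh scores $\xi$. Therefore

$$\sum_j\mathbb E\|X_j\|_\infty^3\le8\mu_Z^3\le\eta^3/\ell^2,\qquad\mathbb P\big(\max_j\|X_j\|_\infty>\eta\big)\le1/h .$$

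Put $R_j=X_j\mathbf 1\{\|X_j\|_\infty>\eta\}$ and $X'=\sum_j(X_j-R_j+\mathbb ER_j)$. The summands of $X'$ are centred and bounded by $2\eta$, and their third moments sum to at most $8\eta^3/\ell^2$. Moreover,

$$\sum_j\|\mathbb ER_j\|_\infty\le\eta,\qquad\|\operatorname{Var}X-\operatorname{Var}X'\|_\infty\le2\sum_j\mathbb E\|R_j\|_\infty^2\le2\eta^2/\ell^2 .$$

In particular, $|H(X)-F(X')|\le2\eta$ with probability at least $1-1/h$.

Lemma 2 applies to $X'$ with $\delta\le C\eta$, both for $\Gamma=G$ and for $\Gamma=\xi^\flat_{lr}$. Thus

$$\Psi_G(z+C\eta)\le\Psi_W(z)\le\Psi_G(z-C\eta),\qquad W\in\{X',G,\xi^\flat_{lr}\}.\tag{Shift}$$

*Removing the smoothing.* If $|y'-y|\le2$, then

$$|\mathbf 1\{y'>0\}-\varphi(y)|\le e^{2-|y|}\le C\{\varphi(y+1)-\varphi(y-1)\}.$$

Let $U$ be $H(X)$, $H(G)$ or $H(\xi^\flat_{lr})$, and let $W$ be the corresponding vector in (Shift). Taking $y=(F(W)-z)/\eta$ and $y'=(U-z)/\eta$ gives

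$$|\mathbb P(U>z)-\Psi_W(z)|\le C\{\Psi_W(z-\eta)-\Psi_W(z+\eta)\}+1/h .$$

Conditioning on $\Lambda$ and using (AC) shows that $\Psi_G$ varies by $O(C_A\eta)$ on any interval of length $O(\eta)$. By (Shift), all three functions $\mathbb P(U>z)$ are therefore within $C\,C_A\eta+1/h$ of $\Psi_G(z)$.

The term $1/h$ can be absorbed. Each coordinate of $G$ has variance at most

$$2h\,\mathbb E\|\xi\|_\infty^2\le s_0^2,\qquad s_0=(2h)^{1/6}\mu_Z.\tag{Var}$$

Since $H$ is $1$-Lipschitz for $\|\cdot\|_\infty$, we have $\operatorname{Var}H(G)\le s_0^2$. Chebyshev's inequality and (AC) give $3/4\le4s_0C_A$. Hence $1/h\le C\,C_A\mu_Z$.

*Return to the LRT.* Outside the exceptional events, Lemma 1 shows that $S$ and $S^\flat$ differ from $\sqrt pH(\xi_{lr})$ and $\sqrt pH(\xi^\flat_{lr})$ by at most $3\sqrt2\diamondsuit$ and $3\sqrt2\diamondsuit^\flat+\sqrt2\diamondsuit$ respectively. These two bounds total at most $6(\diamondsuit+\diamondsuit^\flat)$. Shift the thresholds accordingly, pass to $H(G)$, and apply (AC) once more:

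$$|\mathbb P(S>z)-\mathbb P^\flat(S^\flat>z)|\le C\,C_A\eta+\frac{6C_A}{\sqrt p}(\diamondsuit+\diamondsuit^\flat)+\mathbb P(\text{not }\Omega)+\mathbb P^\flat(\text{not }\Omega^\flat).$$

Substituting the value of $\eta$ proves (i). ∎

### 4.5 Anti-concentration

*Proof of Theorem 1(ii).* Fix $z$ and $s\ge\mu_Z$. By (Reg) and (Var), $s\ge ch^{-1/6}$. We may assume that $s\le1$ and that $h^{1/6}/\log n$ exceeds a large constant, since otherwise the claimed bound on the probability exceeds one.

Put $d=\lceil12\log n\rceil$ and $k=C_0d$, where $C_0$ is a large integer depending on $\kappa$. The constants in Steps 1 and 2 do not depend on $C_0$.

For $v\in(\mathbb R^p)^n$, let $Z_v$ be the moving sum $\xi_{lr}$ with $\xi_i$ replaced by $(\operatorname{Var}\xi_i)^{1/2}v_i$. Put

$$Q_\tau(v)=p^{-1/2}\sum_tP_\tau(t)|Z_v(t)| .$$

Then $G=Z_\gamma$ and $H(G)=\max_\tau Q_\tau(\gamma)$, with $\gamma$ standard Gaussian.

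Cut the set of indices $\tau$ into blocks, using consecutive intervals of length $\lfloor\kappa h/2\rfloor$. For a block, let $J$ be the interval of window positions within $h/\kappa$ of it. The block involves only those $v_i$ that belong to the windows at positions in $J$. The blocks therefore split into $C$ families, within each of which these sets of coordinates are disjoint. It suffices to bound $\mathbb P(M\in[z,z+s])$, where $M=\max_jM_j$ and the $M_j$ are the independent block maxima of one family.

**Step 1: rescaling the path.** Fix a block, and a function $\psi$ with values in $[0,1]$ and Lipschitz constant at most $4/(\kappa h)$. We construct a linear map $K$ of low rank, acting on the coordinates of the block, such that $Z_{Kv}$ is close to $\psi Z_v$ on $J$.

Take knots $t_m=\min J+\lfloor mh/k\rfloor$, so that $t_{m+k}=t_m+h$. The knots in $J$ are $t_0,\dots,t_N$, with $N\le Ck$. For $-k\le m<N+k$, let $x_m$ be the sum of $(\operatorname{Var}\xi_i)^{1/2}v_i$ over the cell $[t_m,t_{m+1})$. By (Reg), the map from the coordinates of this cell to $x_m$ has norm at most $C/\sqrt k$, and it has a right inverse of norm at most $C\sqrt k$. The knot values $y_m=Z_v(t_m)$ satisfy

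$$y_{m+1}-y_m=2x_m-x_{m-k}-x_{m+k}.\tag{Knot}$$

Hence $\|y\|_*\le C|v|$, where $\|y\|_*^2=|y_0|^2+k\sum_{m=0}^{N-1}|y_{m+1}-y_m|^2$.

Conversely, any knot values $y$ are produced by a vector $v=Ry$, with $R$ linear and $|Ry|\le C\|y\|_*$. Indeed, set $x_m=0$ for $m<0$ and $x_m=-y_0/k$ for $0\le m<k$, and solve (Knot) for $x_{m+k}$. This recursion has bounded depth, because $N\le Ck$.

Multiplication by $\psi$ is bounded for $\|\cdot\|_*$. So the map $Kv=R\big((\psi Z_v)(t_m)\big)_m$ satisfies

$$\|K\|_{\rm op}\le C,\qquad\|K\|_{\rm F}^2\le C\operatorname{rank}K\le Ckp .$$

Let $t^-$ be the last knot not exceeding $t$, and put

$$\operatorname{osc}(v)=\frac1h\sum_{t\in J}|Z_v(t)-Z_v(t^-)|,\qquad\operatorname{err}(v)=\frac1h\sum_{t\in J}|Z_{Kv}(t)-\psi(t)Z_v(t)| .$$

Each difference in $\operatorname{osc}$ is a linear function, of norm at most $C/\sqrt k$, of the coordinates in three cells. By Cauchy–Schwarz, $\operatorname{osc}(v)\le C|v|/k$ and $\mathbb E\operatorname{osc}(\gamma)\le C\sqrt{p/k}$. Since $Z_{Kv}=\psi Z_v$ at the knots,

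$$\operatorname{err}(v)\le\operatorname{osc}(Kv)+\operatorname{osc}(v)+\frac C{kh}\sum_{t\in J}|Z_v(t^-)| .$$

Thus the seminorm $\operatorname{err}$ is $C/k$-Lipschitz, and $\mathbb E\operatorname{err}(\gamma)\le C\sqrt{p/k}$. By Gaussian concentration, $\operatorname{err}(\gamma)\le C\sqrt{p/k}$ with probability at least $1-e^{-k}$.

Almost surely no $G(t)$ vanishes, so $Q_\tau$ is differentiable at $\gamma$. On the event just described, the bound $|P_\tau|\le C/h$ gives, for every $\tau$ in the block,

$$\dot Q_\tau:=\langle\nabla Q_\tau(\gamma),K\gamma\rangle\ge p^{-1/2}\sum_tP_\tau(t)\psi(t)|G(t)|-\frac C{\sqrt k}.\tag{Gain}$$

**Step 2: the choice of $\psi$.** We claim that $\psi$ can be chosen so that

$$\mathbb P(Q_\tau\ge z,\ \dot Q_\tau<a)\le2n^{-6},\qquad a=\begin{cases}1/2,&z\ge1,\\ c/\sqrt d,&z<1.\end{cases}\tag{Slope}$$

For $z\ge1$, take $\psi\equiv1$. The first term on the right of (Gain) is then $Q_\tau$, and the claim follows.

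For $z<1$, pick $\tau_0$ in the block. Let $\psi$ equal $1$ within $\kappa h/4$ of $\tau_0$ and vanish beyond distance $\kappa h/2$. Then $P_\tau\psi\ge0$ everywhere. With $m=\lfloor\kappa h/(4d)\rfloor$, we also have $P_\tau\psi\ge\kappa/h$ on $J_0=[\tau_0,\tau_0+dm)$.

Given the $\gamma_i$ with $i<t+h-m$, the vector $G(t)$ is Gaussian with covariance at least $(c/d)I_p$. Its conditional density is therefore at most $(Cd)^{p/2}$. Since $\int_{\mathbb R^p}e^{-\lambda|x|}dx\le(C\sqrt p/\lambda)^p$, the conditional mean of $e^{-\lambda|G(t)|}$ is at most $e^{-p}$ for a suitable $\lambda=C\sqrt{pd}$.

Condition successively along each of the $m$ progressions of step $m$ in $J_0$, and average over the progressions by convexity. This gives

$$\mathbb E\exp\Big(-\frac\lambda m\sum_{t\in J_0}|G(t)|\Big)\le e^{-pd}.$$

Hence $\sum_{J_0}|G(t)|\ge ch\sqrt{p/d}$, except with probability $e^{-pd/2}\le n^{-6}$. For large $C_0$, (Slope) now follows from (Gain).

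For $z<1$ we also need the bound

$$\mathbb P(M_j\ge2)\ge e^{-Cp}.\tag{Low}$$

Take $v=R(\psi(t_m)e_1)_m$, where $e_1$ is a unit vector. Then $|v|\le C$ and $\operatorname{osc}(v)\le C/k$, so

$$\sqrt p\,Q_\tau(v)\ge\sum_tP_\tau(t)\psi(t)-C/k\ge c .$$

By Markov's inequality, the symmetric set $A=\{u:\sum_t|P_\tau(t)||Z_u(t)|\le C\sqrt p\}$ has Gaussian measure at least $1/2$. If $v'=C'\sqrt p\,v$ with $C'$ large, then $Q_\tau\ge2$ on $A+v'$. This translate has measure $e^{-|v'|^2/2}\,\mathbb E[\mathbf 1_A(\gamma)\cosh\langle\gamma,v'\rangle]\ge e^{-Cp}$, which proves (Low).

**Step 3: integration by parts.** Let $K_j$ be the map of block $j$. Put $M_{-j}=\max_{i\ne j}M_i$, with $\max\emptyset=-\infty$, and define

$$\chi(x)=\min\{s,(x-z)_+\},\qquad w_j=\chi(M)-\chi(M_{-j}),\qquad\delta_j=\gamma^\top K_j\gamma-\operatorname{tr}K_j .$$

The field $K_j\gamma$ moves only the coordinates of block $j$. If $\tau^*$ attains $M$, Gaussian integration by parts for the Lipschitz functions $w_j$ therefore gives

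$$\mathbb E\big[\mathbf 1\{z\le M\le z+s\}\,\dot Q_{\tau^*}\big]=\sum_j\mathbb E\langle\nabla w_j,K_j\gamma\rangle=\mathbb E\sum_jw_j\delta_j.\tag{IP}$$

Since $\mathbb E\dot Q_\tau^2\le C\|K_j\|_{\rm F}^2/p\le Ck$, Cauchy–Schwarz and (Slope) bound the left side of (IP) from below by

$$a\,\mathbb P(z\le M\le z+s)-\sum_\tau\mathbb E\big[(a-\dot Q_\tau)_+\mathbf 1\{Q_\tau\ge z\}\big]\ge a\,\mathbb P(z\le M\le z+s)-C\sqrt k\,n^{-2}.$$

On the right side, at most one $w_j$ is non-zero, and $0\le w_j\le s\,\mathbf 1\{M_{-j}<z+s\}$. Also $\delta_j$ is independent of $M_{-j}$. Put $\Pi=\sum_j\mathbb P(M_{-j}<z+s)$. For every $q\ge1$, the right side is at most

$$s\Big(\sum_j\mathbb P(M_{-j}<z+s)\,\mathbb E|\delta_j|^q\Big)^{1/q}\le Cs\,\Pi^{1/q}\big(\sqrt{qkp}+q\big).$$

If $z\ge1$, use $\Pi\le n$ and $q=d$. The last bound is then at most $Cs\sqrt p\log n$, and $a=1/2$.

If $z<1$, then $z+s<2$. For a family of $m$ blocks, (Low) gives $\Pi\le m(1-e^{-Cp})^{m-1}\le e^{Cp}$. With $q=2p$ the last bound is at most $Csp\sqrt{\log n}$, and $a\ge c/\sqrt{\log n}$.

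Dividing by $a$ and using $n^{-2}\le Cs$, we obtain $\mathbb P(z\le M\le z+s)\le Cs\,p\log n$ in both cases. ∎

### 4.6 Covariance matrices

*Proof of Theorem 1(iii).* Write $\xi_i=m_i+\zeta_i$ with $m_i=\mathbb E\xi_i$. Each entry of $\operatorname{Var}^\flat\xi^\flat_{lr}-\operatorname{Var}\xi_{lr}$ has the form

$$\sum_i\pm(\zeta_{ij}\zeta_{ik}-\mathbb E\zeta_{ij}\zeta_{ik})+\sum_i\pm(m_{ij}\zeta_{ik}+m_{ik}\zeta_{ij})+\sum_i\pm m_{ij}m_{ik},$$

where the signs are deterministic and $i$ runs over the intersection of two windows.

The third sum is at most $\|b\|^2$ in absolute value. The second is sub-Gaussian with variance proxy $4\sigma^2\|b\|^2$. For the first, integrating the sub-Gaussian tail and using Cauchy–Schwarz gives $\mathbb E|\zeta_{ij}\zeta_{ik}|^q\le2\,q!\,(2\sigma^2)^q$. Bernstein's inequality therefore applies with $v=32h\sigma^4$ and $a=2\sigma^2$.

With probability at least $1-4e^{-y}$, the entry is thus bounded in absolute value by

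$$8\sigma^2\sqrt{hy}+2\sigma^2y+2\sigma\|b\|\sqrt{2y}+\|b\|^2 .$$

Take $y=4\log(np)$ and use $\log(np)\le2h$ to obtain the stated bound. There are at most $(np)^2$ entries, so the total failure probability is at most $4(np)^{-2}\le1/n$. ∎
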